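# On the interaction range needed for optimal mode estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The ∞-Wasserstein distributionally robust mode estimator of Fonseca, Avella Medina and Junca selects a sample point using only the differences between observations at distance at most $b$, where $b$ is the bandwidth plus the Wasserstein radius. We ask how small $b$ can be for any estimator with this property. Let $f$ be a density on $\mathbb R^d$, $d\ge2$, with a quadratic, well-separated peak at $x^*$, and let $nb^df(x^*)\to\lambda\in(0,\infty)$. If $\lambda$ is below the critical intensity $\lambda_c$ of continuum percolation, every such estimator has error of order at least $(\log n)^{-1/2}$, and this order is attained. If $\lambda>\lambda_c$, the unrestricted minimax rate $n^{-1/(d+4)}$ is attained, although the average number of neighbors is bounded.

**Keywords:** Mode estimation, DRO, random geometric graph, percolation, lower bound

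## 1. Introduction

Fonseca et al. (2024) estimate the mode by maximizing, over the sample points, the largest kernel density estimate that an ∞-Wasserstein ball around the data allows. With bandwidth $h$ and Wasserstein radius $\varepsilon$, two observations interact only if they are within distance $b=h+\varepsilon$. For the uniform kernel, the estimator is a vertex of maximum degree in the graph joining such pairs. The error bound $(\log n/n)^{1/(d+4)}$ is proved for $b$ of that same order, so a point near the mode has more than $n^{4/(d+4)}$ neighbors.

In this paper we ask how far $b$ can be reduced if the same information may be used in any way. We allow every rule that selects a sample point from this graph and the differences $X_i-X_j$ along its edges. This is also the information held by a network of sensors that can locate only their neighbors. For $d\ge2$, a quadratic, well-separated peak, and $nb^df(x^*)\to\lambda\in(0,\infty)$, we obtain the following orders of error.

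| | $\lambda<\lambda_c$ | $\lambda>\lambda_c$ |
|---|---|---|
| Best selection rule | $(\log n)^{-1/2}$ | $n^{-1/(d+4)}$ |
| Robustified kernel estimator | at least $\sqrt{\log\log n/\log n}$ | at least $\sqrt{\log\log n/\log n}$ |

The average degree can thus be reduced from a power of $n$ to a constant without losing the minimax rate. Below a sharp threshold, no polynomial rate is possible.

Our main result is the lower bound for $\lambda<\lambda_c$. It holds for each fixed density, even one known to the statistician, and for rules that compare all components of the graph with one another. Both upper bounds use the unweighted graph alone. We do not determine the optimal rate at $\lambda=\lambda_c$.

### 1.1. Related literature

**MODE ESTIMATION**

The densest-ball estimator goes back to Chernoff (1964), and maximization over sample points to Abraham et al. (2003). The rate $n^{-1/(d+4)}$ is minimax for quadratic peaks (Tsybakov, 1990; Arias-Castro et al., 2022), and the latter paper attains it with a histogram when coordinates are available. The nearest-neighbor estimator of Dasgupta and Kpotufe (2014) attains it up to logarithms with polynomially many neighbors.

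**INFERENCE FROM GEOMETRIC GRAPHS**

Von Luxburg and Alamgir (2013) and Hashimoto et al. (2015) study density estimation from unweighted neighborhood graphs. Gjorgjevski et al. (2024) show that nonparametric regression rates can survive when the graph radius is below the optimal bandwidth. These works use degrees that grow with $n$. At bounded degree, Hartigan (1981) and Penrose (1995) relate single-linkage clustering to percolation, and Dubin et al. (2026) recover the geometry of a uniformly sampled manifold from the giant component. We know of no earlier optimal rates for locating the mode at bounded degree.

Our lower bound adapts two existing ideas. One is the "privacy blanket" of Balle et al. (2019), which hides an item in an unordered collection of independent ones. The other is cluster swapping, as in van den Berg (1993) and Sheffield (2005).

**Notation:** $B_r(x)$ is the closed Euclidean ball, $v_d$ is the volume of $B_1(0)$, and $S^+=\bigcup_{s\in S}B_1(s)$. We write $|S|$ for cardinality, $\varphi(A)=\int_A\varphi$, $\ell=\log n$ and $r_n=n^{-1/(d+4)}$. The dimension $d\ge2$ is fixed. Positive constants $c,C$ may change from line to line. They do not depend on $n$ or $t$, nor, in lower bounds, on the estimator.

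## 2. Preliminaries on continuum percolation

**Definition 1** *The clusters of a locally finite set $S\subset\mathbb R^d$ are the components of the graph joining points at distance at most $1$. Let $\mathcal H_\lambda$ be a Poisson process of constant intensity $\lambda$. The critical intensity $\lambda_c$ is the infimum of the $\lambda$ for which $\mathcal H_\lambda$ almost surely has an infinite cluster.*

It is known that $0<\lambda_c<\infty$ and that the infinite cluster is unique (Penrose, 2003). We use two further results, from Penrose (2003, Section 10.1) and Yao et al. (2011) respectively.

**Theorem 2** *(i) If $\lambda<\lambda_c$, there are $C,\gamma>0$ such that the cluster of $0$ in $\mathcal H_\lambda\cup\{0\}$ has at least $j$ points with probability at most $Ce^{-\gamma j}$.*

*(ii) If $\lambda>\lambda_c$, there is $\mu\ge1$ with the following property. In $\mathcal H_\lambda\cup\{0,x\}$, the probability that $0$ and $x$ lie in the infinite cluster at graph distance more than $2\mu\|x\|$ is at most $Ce^{-c\|x\|}$.*

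Let $dS$ be the measure on finite sets that equals $ds_1\cdots ds_j/j!$ on sets of size $j$ and gives mass one to $\emptyset$. For a Poisson process $\xi$ with integrable intensity $\varphi$ and any measurable $\Phi\ge0$, the Mecke formula (Last and Penrose, 2017, Chapter 4) states that

$$\mathbb E\sum_{S\subset\xi}\Phi(S,\xi\setminus S)=\int \prod_{s\in S}\varphi(s)\;\mathbb E\,\Phi(S,\xi)\,dS.\tag{1}$$

## 3. Mode estimation as a vertex selection problem

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $b=b_n>0$. Let $G_b$ be the graph on $\{1,\dots,n\}$ in which $i\sim j$ when $\|X_i-X_j\|\le b$.

**Definition 3** *An estimator has range $b$ if it equals $X_{\hat\imath}$, where the index $\hat\imath$ is a possibly randomized function of $G_b$ and $(X_i-X_j)_{i\sim j}$.*

For a kernel $K$ supported in $B_1(0)$, the estimator of Fonseca et al. (2024) selects the index $i$ that maximizes

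$$\frac1{nh^d}\sum_{j=1}^n\ \sup_{\|u\|\le\varepsilon}K\Big(\frac{X_j-X_i+u}{h}\Big).\tag{2}$$

We break ties by smallest index or uniformly at random. This estimator has range $h+\varepsilon$. Definition 3 also covers any choice of $K,h,\varepsilon$ with $h+\varepsilon\le b$ that is made from the same information.

The next two estimators use only $G_b$. Each returns an arbitrary vertex if it finds no candidate.

**Example 1 (Packed components)** Fix an integer $A$ and a number $a>0$, and let $j=\lceil a\ell\rceil$. Call a component *packed* if it has exactly $Aj$ vertices and contains a set of $j$ vertices to which each of its other vertices has an edge. Select a vertex uniformly from the union of the packed components.

**Example 2 (Scaffold and probes)** Fix $\theta\in(0,1)$ and $c_0>0$, and let $L=\lceil r_n/b\rceil$. Call the last $\lceil\theta n\rceil$ vertices *probes*, and call the graph induced by the others the *scaffold*. The first two steps use the scaffold only.

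1. For each scaffold vertex $v$, take a maximal independent subset $I(v)$ of the vertices within $L$ steps of $v$. Call $v$ *eligible* if $|I(v)|\ge c_0L^d$.
2. Take a maximal set $\mathcal N$ of eligible vertices that are pairwise more than $2L+1$ steps apart.
3. Select the $v\in\mathcal N$ for which the vertices of $I(v)$ have the largest average number of adjacent probes.

Here "maximal" refers to inclusion, so greedy choices suffice.

## 4. Optimal mode estimation at a given range

**Assumption 4.1** *There are $x^*\in\mathbb R^d$ and $c_1,c_2,r_0>0$ such that, with $f^*=f(x^*)$ and $m(x)=\min\{\|x-x^*\|,r_0\}$,*

$$c_1m(x)^2\le g(x):=1-f(x)/f^*\le c_2m(x)^2\qquad\text{for all }x\in\mathbb R^d.$$

This follows from Assumption 4.1 of Fonseca et al. (2024). Outside $B_{r_0}(x^*)$, the upper bound is automatic once $c_2\ge r_0^{-2}$. We put $\lambda_n=nb^df^*$, so that a point at the mode has about $v_d\lambda_n$ neighbors on average.

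### 4.1. Analysis below the percolation threshold

In this subsection and its proofs, we put $x^*$ at the origin and divide all lengths by $b$. Theorems are stated in the original units. Components of $G_b$ become clusters. The sample becomes a Poisson process $\eta$ with intensity $\varphi(x)=nb^df(bx)$, conditioned on $|\eta|=n$.

The *shape* of a cluster is its class under translation. For a finite set $S$ and a point $x\notin S$, let $Z(x,S)$ consist of two items:

- the cluster of $x$ in $S\cup\{x\}$, translated by $-x$;
- the multiset of the shapes of all the other clusters.

Apart from the labels, this is all that an estimator of range $b$ sees when it decides whether to select $x$.

The difficulty is that clusters are dependent, because they exclude one another. An estimator might try to locate a large cluster by fitting the other shapes around it. The next lemma limits what any such strategy can achieve.

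**Lemma 4** *Suppose that Assumption 4.1 holds and $\lambda_n\to\lambda\in(0,\lambda_c)$. Let $R=1/(b\sqrt\ell)$. For all large $n$, all $x,y\in B_R(0)$ with $\|x-y\|>3\ell^2$, and every measurable $\alpha$ with values in $[0,1]$,*

$$\mathbb E\,\alpha(Z(x,\eta))\le C\,\mathbb E\,\alpha(Z(y,\eta))+Cn^{-3}.$$

The multiplicative form matters, since a given point is typically selected with probability of order $1/n$. In the proof, the small clusters near $x$ and $y$ are hidden among isolated clusters elsewhere in the sample. The remaining nearby clusters contain $O(\log n)$ points. Since $\varphi$ varies by $O(1/\log n)$, these points can be exchanged between the two locations at a bounded cost in likelihood.

This leads to our main result.

**Theorem 5** *Suppose that Assumption 4.1 holds and $\lambda_n\to\lambda\in(0,\lambda_c)$. For all large $n$, every estimator $\hat x$ of range $b$, even one that depends on $f$, satisfies*

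$$\mathbb P\Big(\|\hat x-x^*\|\le\frac{t}{\sqrt{\log n}}\Big)\le Ct^d+\frac Cn\qquad\text{for all }t>0.$$

The order $(\log n)^{-1/2}$ is exact.

**Theorem 6** *Suppose that Assumption 4.1 holds and $\lambda_n\to\lambda\in(0,\infty)$. There are $A$ and $a$, depending only on $d,\lambda,c_1,c_2$, such that the estimator of Example 1 satisfies, for each $t>0$,*

$$\mathbb P\Big(\|\hat x-x^*\|>\frac{t}{\sqrt{\log n}}\Big)\le Ce^{-ct^2}+o(1).$$

### 4.2. Analysis above the percolation threshold

Above $\lambda_c$, a ball in the graph distance can occupy a fixed fraction of the corresponding Euclidean ball.

**Lemma 7** *For each $\lambda_1>\lambda_c$ there is $c_0>0$ such that the following holds with probability tending to one as $L\to\infty$. There is $v\in\mathcal H_{\lambda_1}\cap B_L(0)$ such that the points within $L$ steps of $v$ cannot be covered by fewer than $c_0L^d$ unit balls.*

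The average degree over such a ball is biased, because well-connected vertices are more likely to belong to it. Example 2 avoids this bias by counting probes, which are independent of the scaffold.

**Theorem 8** *Let $\lambda_0>\lambda_c$. There are $\theta$ and $c_0$, depending only on $d$ and $\lambda_0$, with the following property. If Assumption 4.1 holds, $\lambda_n\ge\lambda_0$ and $b=o(r_n)$, then the estimator of Example 2 satisfies, for each $t>0$,*

$$\mathbb P\big(\|\hat x-x^*\|>t\,n^{-1/(d+4)}\big)\le Ce^{-ct^4}+o(1).$$

The bound depends on $f$ only through $c_1,c_2,r_0$ and upper and lower bounds on $f^*$. By Arias-Castro et al. (2022, Theorem 2), its rate is minimax even among estimators that see all coordinates.

The condition $b=o(r_n)$ is no restriction for estimators of range $b$, which can discard the edges longer than $r_n/\ell$. Note also that only the peak has to be supercritical. When $\lambda_n$ is slightly above $\lambda_c$, the graph is subcritical outside a small neighborhood of $x^*$.

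### 4.3. Kernels with bounded support

We now show that no choice of kernel in (2) attains either optimal rate at bounded degree. A *local score estimator* of radius $b$ selects the index $i$ that maximizes a real function of the set $\{X_j-X_i:\|X_j-X_i\|\le b\}$. The function may depend on $n$, and ties are broken as in (2).

**Theorem 9** *Suppose that Assumption 4.1 holds. Let $\rho=((nb^d+\log n)\log n)^{-1/4}$ and suppose that $b=o(\rho)$. Every local score estimator of radius $b$ satisfies, for each $t>0$,*

$$\mathbb P(\|\hat x-x^*\|\le t\rho)\le Ct^d+o(1).$$

*If $nb^d$ is bounded, the same holds with $\rho=\sqrt{\log\log n/\log n}$.*

In particular, (2) misses the minimax rate whenever $n(h+\varepsilon)^d=o(n^{4/(d+4)}/\log n)$. The polynomial degree in Fonseca et al. (2024) is therefore needed by their estimator, although by Theorem 8 it is not needed for the problem.

## Appendix A. Auxiliary lemmas and proofs

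Throughout, $n$ is sufficiently large.

**Lemma 10** *Let $\xi$ be a Poisson process on a Borel set $V$, with integrable intensity $\varphi\le\lambda'<\lambda_c$. Let $T$ be the union of its clusters that meet a Borel set $Q$.*

*(a) Given $T$, the set $\xi\setminus T$ is a Poisson process with intensity $\varphi$ on $V\setminus(Q\cup T^+)$.*

*(b) The law of $T$ has density at most $(\lambda')^{|S|}$ with respect to $dS$.*

*(c) The cluster of a fixed point added to $\xi$ has at least $j$ points with probability at most $Ce^{-\gamma j}$. The set $Q$ meets a cluster of $\xi$ with at least $j$ points with probability at most $C\varphi(Q)e^{-\gamma j}$. Here $C,\gamma$ depend only on $d,\lambda'$.*

**Proof** A subset $S\subset\xi$ equals $T$ exactly when every cluster of $S$ meets $Q$ and $\xi\setminus S$ avoids $Q\cup S^+$. Inserting this condition in (1) gives (a) and (b). The first claim of (c) follows from Theorem 2(i) by coupling $\xi\subset\mathcal H_{\lambda'}$. The second follows from the first and (1) applied to singletons. ∎

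For the next lemma, we work in the setting of Lemma 4 and fix $\lambda'\in(\lambda,\lambda_c)$. Then $\varphi\le\lambda'$ everywhere, and

$$\lambda_n(1-4c_2/\ell)\le\varphi\le\lambda_n\quad\text{on }B_{2R}(0).\tag{3}$$

Let $W=B_{\ell^2}(x)\cup B_{\ell^2}(y)\subset B_{2R}(0)$. Cover $W$ by disjoint cubes $Q_1,\dots,Q_M$ of diameter $1$, with centers $o_i$ and $M\le C\ell^{2d}$.

Let $k=\lceil(\log\ell)^2\rceil$, and call a cluster *small* if it has at most $k$ points. For any constants $c,C$,

$$Me^{-ck}\to0\qquad\text{and}\qquad e^{Ck^d}=n^{o(1)}.\tag{4}$$

Let $\pi$ be the law of a Poisson process of intensity $\lambda/2$ on $B_k(0)$, and let $N=\lceil\sqrt n\rceil$. Write $[S]$ for the multiset of the shapes of the clusters of $S$, and $+$ for the union of multisets.

**Lemma 11** *Let $\zeta_V$ be a Poisson process with intensity $\varphi$ on a Borel set $V\subset W$. Let $\sigma_1,\sigma_2,\dots$ be i.i.d. with law $\pi$ and independent of $\zeta_V$. For a measurable $\psi$ with values in $[0,1]$, put*

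$$J_V(\psi)=\mathbb E\Big[\psi\Big([\zeta_V]+\sum_{i\le N}[\sigma_i]\Big)\mathbf 1\{\text{all clusters of }\zeta_V\text{ are small}\}\Big],\qquad J(\psi)=\mathbb E\,\psi\Big(\sum_{i\le N+M}[\sigma_i]\Big).$$

*Then, uniformly in $V$ and $\psi$,*

$$\tfrac12J(\psi)-n^{-3}\le J_V(\psi)\le2J(\psi)+n^{-3}.$$

**Proof** At most one cluster of $\zeta_V$ meets $Q_j$. Let $T_j$ be that cluster if it exists and meets none of $Q_1,\dots,Q_{j-1}$, and let $T_j=\emptyset$ otherwise. Every cluster appears exactly once among the $T_j$.

By Lemma 10(a), given $T_1,\dots,T_{j-1}$, the remaining points form a Poisson process with intensity $\varphi$ on a subset of $V$. By Lemma 10(c),

$$\mathbb P(|T_j|\ge i\mid T_1,\dots,T_{j-1})\le Ce^{-\gamma i}.\tag{5}$$

If $|T_j|\le k$, then $T_j-o_j\subset B_k(0)$. On subsets of this ball, $\pi$ has density $(\lambda/2)^{|S|}e^{-\lambda v_dk^d/2}$ with respect to $dS$. Hence, by Lemma 10(b), (4) and (5), the conditional law of $T_j-o_j$, restricted to $\{|T_j|\le k\}$, has a density $q_j$ with respect to $\pi$ such that

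$$0\le q_j\le H:=e^{Ck^d}=n^{o(1)},\qquad 1-\frac1{8M}\le\int q_j\,d\pi\le1.$$

We now replace the $T_j$ one at a time. Put

$$J_j=\mathbb E\Big[\psi\Big(\sum_{i\le j}[T_i]+\sum_{i\le N+M-j}[\sigma_i]\Big)\mathbf 1\{|T_1|,\dots,|T_j|\le k\}\Big],$$

so that $J_0=J(\psi)$ and $J_M=J_V(\psi)$. Let $N'=N+M-j+1$. Then $J_j$ is obtained from $J_{j-1}$ by inserting the factor $q_j(\sigma_{N'})$ in the expectation. The rest of the integrand is symmetric in $\sigma_1,\dots,\sigma_{N'}$, so this factor can be replaced by

$$\bar q_j=\frac1{N'}\sum_{i\le N'}q_j(\sigma_i).$$

Apply Hoeffding's inequality conditionally on $T_1,\dots,T_{j-1}$. It gives $|\bar q_j-1|\le1/(4M)$ outside an event of probability at most $2\exp(-N/(32M^2H^2))\le\exp(-n^{1/3})$. Therefore

$$|J_j-J_{j-1}|\le\frac{J_{j-1}}{4M}+H\exp(-n^{1/3}).$$

Iterating over $j\le M$ proves the lemma. ∎

**Proof of Lemma 4**

*Step 1: isolated copies of $\pi$.* Since $R^d\asymp n\ell^{-d/2}$, we can choose $\lceil n^{3/4}\rceil$ disjoint balls $B_{k+1}(z_i)$ in $B_R(0)\setminus W$. By (3) and superposition,

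$$\eta=\eta_0\cup\bigcup_i(z_i+\sigma_i),$$

where the $\sigma_i$ are i.i.d. with law $\pi$ and $\eta_0$ is an independent Poisson process.

Call $i$ *free* if $\eta_0$ has no point in $B_{k+1}(z_i)$. These events are independent, and each has probability at least $e^{-Ck^d}=n^{-o(1)}$. So at least $N$ indices are free, except with probability at most $n^{-3}$. Call the sets $z_i+\sigma_i$ of the first $N$ free indices the *reserve*. Each is at distance more than $1$ from $W$ and from all other points.

*Step 2: conditioning on the exterior.* Let $E$ be the union of the clusters of $\eta$ that meet $W^c$, with the reserve removed. Let $U=W\setminus E^+$. Let $\mathcal F$ be generated by $\eta_0\setminus W$, the $\sigma_i$ outside the reserve, and $E$.

Let $\mathcal G\in\mathcal F$ be the event that at least $N$ indices are free and

$$U\supset B_{\ell^2/2}(x)\cup B_{\ell^2/2}(y).\tag{6}$$

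If (6) fails, some cluster of $\eta$ has at least $\ell^2/3$ points. Hence $\mathbb P(\mathcal G^c)\le2n^{-3}$ by Lemma 10(c).

From now on we condition on $\mathcal F$ and assume $\mathcal G$. Freeness depends only on $\eta_0\setminus W$, so the $\sigma_i$ in the reserve are still i.i.d. with law $\pi$. Apply Lemma 10(a) to $\eta\cap W$ with $Q=(E\setminus W)^+$. It shows that $\zeta=(\eta\cap W)\setminus E$ is a Poisson process with intensity $\varphi$ on $U$, independent of the reserve.

For $u\in\{x,y\}$, put $p(u)=\mathbb E[\alpha(Z(u,\eta))\mid\mathcal F]$. It suffices to prove that $p(x)\le Cp(y)+Cn^{-3}$.

*Step 3: separating the small clusters.* Let $S_u$ consist of the points of $\zeta$ whose cluster in $\zeta\cup\{u\}$ contains $u$ or is not small. Call a finite set $S\subset U$ *$u$-admissible* if no cluster of $S\cup\{u\}$ is small, except possibly that of $u$. For such a set, put

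$$V(u,S)=U\setminus(S\cup\{u\})^+,\qquad\omega_u(S)=e^{-\varphi(U\cap(S\cup\{u\})^+)}\prod_{s\in S}\varphi(s).$$

For all other $S$, put $\omega_u(S)=0$.

A subset $S\subset\zeta$ equals $S_u$ exactly when it is $u$-admissible, $\zeta\setminus S\subset V(u,S)$, and all clusters of $\zeta\setminus S$ are small. For a multiset of shapes $\mathcal M$, let $\psi_{u,S}(\mathcal M)$ be the value of $\alpha$ at $Z(u,S)$ after adding $[E]+\mathcal M$ to its multiset of shapes. By (6), $u$ is not adjacent to $E$. So (1) gives

$$p(u)=\int\omega_u(S)\,J_{V(u,S)}(\psi_{u,S})\,dS.\tag{7}$$

In the same way, $\omega_u(S)J_{V(u,S)}(1)$ is the density of $S_u$. Lemma 11 gives $J_V(1)\ge1/3$, and hence

$$\int\omega_u(S)\,dS\le3.\tag{8}$$

*Step 4: $S_x$ has $O(\log n)$ points.* Reveal the cluster of $x$, whose size has an exponential tail by Lemma 10(c). Then reveal the other clusters as $T_1,\dots,T_M$, as in the proof of Lemma 11. By (5) and (4), the conditional expectation of $\exp(\frac\gamma2|T_j|\mathbf 1\{|T_j|>k\})$ is at most $1+Ce^{-\gamma k/2}\le1+1/M$. Thus $\mathbb E[e^{\gamma|S_x|/2}\mid\mathcal F]\le C$. With $\beta=6/\gamma$, Markov's inequality gives

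$$\mathbb P(|S_x|>\beta\ell\mid\mathcal F)\le Cn^{-3}.\tag{9}$$

*Step 5: the swap.* Let $S$ be $x$-admissible with $|S|\le\beta\ell$. Define the *offset* of $s\in W$ to be $s-x$ or $s-y$, according to the ball that contains $s$. Link two points of $S\cup\{x\}$ if their offsets are within distance $2$, and let $\Gamma$ be the linked component of $x$. The offsets of $\Gamma$ have norm at most $2\beta\ell$.

Move each point of $\Gamma$ to the other ball, keeping its offset, and leave all other points in place. This sends $x$ to $y$ and $S$ to a set $S'$, which lies in $U$ by (6). The swap has three properties.

First, $\Gamma$ is at distance more than $2$ from the other points, both before and after the move. So the swap translates whole clusters and merges none. Hence $S'$ is $y$-admissible and $\psi_{y,S'}=\psi_{x,S}$.

Second, offsets do not change, so the same rule started from $y$ recovers $S$ from $S'$. The map $S\mapsto S'$ is therefore injective. On sets of a given size it is piecewise a translation of the coordinates, so it preserves $dS$.

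Third, both before and after the move, $\Gamma^+$ lies in $U$ and is disjoint from the unit balls around the other points. We have $|\Gamma|+\operatorname{vol}(\Gamma^+)\le C\ell$. By (3), both $\varphi$ and $\log\varphi$ vary by at most $C/\ell$ on $W$. It follows that $\omega_x(S)\le C\omega_y(S')$.

Combining these properties with (7)–(9) and both inequalities of Lemma 11, we get

$$\begin{aligned}p(x)&\le2\int_{|S|\le\beta\ell}\omega_x(S)J(\psi_{x,S})\,dS+Cn^{-3}\\&\le C\int\omega_y(S')J(\psi_{y,S'})\,dS'+Cn^{-3}\le Cp(y)+Cn^{-3}.\qquad∎\end{aligned}$$

**Proof of Theorem 5** Given the unlabeled sample $S\cup\{x\}$, the labels are uniformly random. Two such samples with the same value of $Z(x,S)$ are related by a bijection that preserves the distinguished point, the edges, and the differences along edges. So the conditional probability that the estimator selects $x$ is a function $\alpha(Z(x,S))\in[0,1]$. Set $\alpha=0$ when the total number of points is not $n$.

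Put $\bar\alpha(x)=\mathbb E\,\alpha(Z(x,\eta))$ and $P_n=\mathbb P(|\eta|=n)\ge c/\sqrt n$. By (1), for every Borel set $B$,

$$P_n\,\mathbb P(\hat x\in B)=\int_B\varphi(x)\bar\alpha(x)\,dx.\tag{10}$$

In particular, $\int\varphi\bar\alpha=P_n$.

Fix $x\in B_R(0)$. Integrate Lemma 4 against $\varphi(y)\,dy$ over $B_R(0)\setminus B_{3\ell^2}(x)$, a set of $\varphi$-mass at least $cR^d$. This gives

$$\bar\alpha(x)\le CP_nR^{-d}+Cn^{-3}.$$

For $t\le1$, take $B=B_{tR}(0)$ in (10) and use $\varphi(B)\le\min\{C(tR)^d,n\}$. We obtain $\mathbb P(\hat x\in B)\le Ct^d+Cn^{-3/2}$. For $t>1$ the bound is trivial. ∎

**Proof of Theorem 6** Let $\kappa=Aj$, and let $Y(B)$ count the sample points in $B$ that belong to packed components. Below, $S$ ranges over the sets of $\kappa-1$ points for which $S_0=S\cup\{0\}$ is connected and packed. For these sets, $S_0^+\subset B_\kappa(0)$ and $\operatorname{vol}(S_0^+)\le2^dv_dj$.

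A given connected $\kappa$-subset of the sample is a component exactly when the other $n-\kappa$ points avoid its unit neighborhood. Since $\kappa=O(\ell)$, it follows that, uniformly in $B$,

$$\mathbb EY(B)=(1+o(1))\int_B\int\omega(S)\Lambda(x,S)\,dS\,dx,$$

where

$$\omega(S)=\lambda_n^\kappa e^{-\lambda_n\operatorname{vol}(S_0^+)},\qquad\Lambda(x,S)=\exp\Big(\lambda_n\int_{x+S_0^+}g(bz)\,dz\Big)\prod_{s\in x+S_0}(1-g(bs)).$$

On $x+S_0^+$ we have $m(bz)^2=m(bx)^2+O(b\kappa)$, and $b\kappa^2\to0$. Choose $A$ so that $c_1A\ge1+c_2(\lambda+1)2^dv_d$. Keep the factor $1-g(bx)=f(bx)/f^*$, and use $1-g\le e^{-g}$ for the other factors. This gives

$$\Lambda(x,S)\le Cf(bx)\,e^{-j\,m(bx)^2}.$$

For $\|bx\|\le\ell^{-1/2}$, we also have $\Lambda(x,S)\ge(1-4c_2/\ell)^\kappa\ge c$.

Let $\Omega=\int\omega(S)\,dS$. Consider $j$ balls of radius $1/8$, with centers spaced $1/2$ apart along a ray starting at the origin. A set consisting of $A$ points in each ball is connected and packed. Hence $\Omega\ge e^{-Cj}$, with $C$ depending only on $d,\lambda,A$. Choose $a$ so small that $\Omega\ge n^{-1/4}$. Then

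$$\mathbb EY(\mathbb R^d)\ge c\,\Omega b^{-d}\ell^{-d/2}\ge n^{2/3}.$$

For $F=\{x:\|bx\|>t/\sqrt\ell\}$, on the other hand,

$$\mathbb EY(F)\le C\,\Omega b^{-d}\big(\ell^{-d/2}e^{-at^2/2}+n^{-ar_0^2}\big).$$

A point is adjacent to at most $3^d$ clusters of the other points, so moving one point changes $Y(\mathbb R^d)$ by at most $C\kappa$. The Efron–Stein inequality gives $\operatorname{Var}Y(\mathbb R^d)\le Cn\kappa^2$. Hence $Y(\mathbb R^d)\ge\frac12\mathbb EY(\mathbb R^d)$ with probability $1-o(1)$, and

$$\mathbb P(\hat x\in F)\le\frac{2\,\mathbb EY(F)}{\mathbb EY(\mathbb R^d)}+o(1)\le Ce^{-at^2/2}+o(1).\qquad∎$$

**Proof of Lemma 7** Let $s=L/(4\mu)$, with $\mu$ as in Theorem 2(ii). Two events have probability tending to one. By the ergodic theorem, the infinite cluster meets at least $cs^d$ unit lattice cubes contained in $B_s(0)$. By Theorem 2(ii) and the Mecke formula for pairs, any two of its points in $B_s(0)$ at distance at least $\sqrt s$ are within $4\mu s=L$ steps of each other.

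On these events, take any point $v$ of the infinite cluster in $B_s(0)$. The points within $L$ steps of $v$ meet at least $cs^d-Cs^{d/2}$ cubes, and a unit ball meets at most $4^d$ cubes. ∎

**Proof of Theorem 8** We use the original units and write $r=r_n$. Note that $L\to\infty$ and $Lb/r\to1$. Choose $\theta>0$ with $\lambda_1=(1-3\theta)\lambda_0>\lambda_c$, and take $c_0$ from Lemma 7.

*A candidate near the mode.* The scaffold can be coupled to contain a Poisson process of intensity $(1-2\theta)nf$ with probability $1-o(1)$. On $B_{2Lb}(x^*)$, this intensity is at least $\lambda_1b^{-d}$. The event in Lemma 7 depends only on the points in $B_{2L}(0)$ and persists when points are added.

By maximality, the balls $B_b(X_u)$, $u\in I(v)$, cover all scaffold points within $L$ steps of $v$. So with probability $1-o(1)$, some eligible vertex lies in $B_{Lb}(x^*)$. By maximality of $\mathcal N$, there is then $v_0\in\mathcal N$ with

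$$\|X_{v_0}-x^*\|\le(3L+1)b\le4r.$$

We condition on a scaffold for which this holds.

*Concentration.* For $v\in\mathcal N$, define

$$K_v=\frac1{|I(v)|\,v_db^d}\sum_{u\in I(v)}\mathbf 1_{B_b(X_u)}.$$

This is a probability density supported in $B_{2r}(X_v)$. The centers are more than $b$ apart, so at most $3^d$ of the balls contain any given point. Thus $K_v\le Cr^{-d}$.

The estimator maximizes the average $\hat f(v)$ of $K_v$ over the probes. Since $\int K_v^2f\le Cr^{-d}$ and $nr^d=r^{-4}$, Bernstein's inequality gives

$$\mathbb P\Big(\Big|\hat f(v)-\int K_vf\Big|\ge\delta\Big)\le2e^{-c\delta^2/r^4}\qquad\text{for }0<\delta\le f^*.$$

Suppose that $m(X_v)\ge t_0r$, where $t_0$ is a large constant. Then $\int K_vf\le f^*(1-c_1m(X_v)^2/4)$, whereas $\int K_{v_0}f\ge f^*(1-36c_2r^2)$. Therefore

$$\mathbb P\big(\hat f(v)\ge\hat f(v_0)\big)\le4e^{-c\,(m(X_v)/r)^4}.$$

*The union bound.* The sets $I(v)$, $v\in\mathcal N$, are disjoint, and their union is an independent set. Each has at least $c_0L^d$ elements. Comparing volumes shows that $B_{ir}(x^*)$ contains at most $Ci^d$ vertices of $\mathcal N$ for each integer $i\ge1$. Hence, for $t\ge t_0$,

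$$\mathbb P(\|\hat x-x^*\|>tr)\le\sum_{i\ge\lfloor t\rfloor}Ci^de^{-ci^4}+4ne^{-c(r_0/r)^4}\le Ce^{-ct^4}+o(1).$$

Smaller $t$ are covered by enlarging $C$. ∎

**Proof of Theorem 9** We may assume $t\le1/2$. We may also assume $D:=nb^d\ge1$, since enlarging $b$ to $n^{-1/d}$ changes $\rho$ by a factor $1+o(1)$.

Give the points i.i.d. uniform marks, and order them by score and then by mark. By exchangeability, this realizes either tie-breaking rule. If $\hat x\in B_{t\rho}(x^*)$, then the best point of $B_\rho(x^*)$ lies in $B_{t\rho}(x^*)$. The latter event depends only on the marked points in $B_{2\rho}(x^*)$.

The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $p$, and $B_{2\rho}(x^*)$ has probability $o(1)$. So we may replace the sample by a Poisson process of intensity $nf$.

Tile space by cubes of side $b$. For a cube $Q\subset B_\rho(x^*)$, let $M_Q$ be its best pair of score and mark, with $M_Q=-\infty$ if $Q$ is empty. This depends only on the points in the concentric cube $3Q$.

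Let $Q'=Q+z$ be another such cube, and put $\chi=\log(f/f(\cdot+z))$. Then $|\chi|\le C\rho^2$ on $3Q$. The log-likelihood ratio of the process on $3Q$ to the translated process on $3Q'$ is

$$\sum_{X_i\in3Q}\chi(X_i)-n\int_{3Q}f\,(1-e^{-\chi}).$$

Its mean is at most $CD\rho^4\le C$. By Bernstein's inequality for Poisson sums, it exceeds its mean by at most $C\rho^2(\sqrt{D\ell}+\ell)\le C$, except with probability at most $n^{-3}$. Consequently, for every $\tau$,

$$G(\tau):=\mathbb P(M_Q\ge\tau)\le C\,\mathbb P(M_{Q'}\ge\tau)+n^{-3}.\tag{11}$$

If $D$ is bounded, then $3Q$ has at most $C\ell/\log\ell$ points, except with probability at most $n^{-3}$. In that case (11) also holds with $\rho^2=(\log\ell)/\ell$.

Let $\nu$ be the number of other cubes in $B_\rho(x^*)$ whose lattice coordinates agree with those of $Q$ modulo $3$. Then $c(\rho/b)^d\le\nu\le Cn$, and the maxima over these cubes and over $Q$ are independent. The variable $G(M_Q)$ stochastically dominates a uniform variable on $[0,1]$. So, by (11), the probability that $Q$ contains the best point of $B_\rho(x^*)$ is at most

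$$\mathbb E\exp\big(-c\nu\,(G(M_Q)-n^{-3})\big)\le C/\nu.$$

At most $C(t\rho/b+1)^d$ cubes meet $B_{t\rho}(x^*)$. Summing over them gives $C(t+b/\rho)^d\le Ct^d+o(1)$. ∎
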